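\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathcal P_n}

\title{\textbf{The Many-Copy Geodesic Distance of Monotone Quantum Metrics and the $q$-$z$ Family}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Monotone quantum metrics are labelled by operator monotone functions $f$, and a formula for the geodesic distance $d_f$ valid in every dimension is known for only two of them. We determine this distance in the limit of many copies. For every normalized monotone metric other than the Bures metric, and for any two non-commuting states of a finite-level system, we prove that
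\[
\pi-d_f(\rho^{\otimes N},\sigma^{\otimes N})\sim 2c_f\,\bigl(\Tr\sqrt\rho\sqrt\sigma\bigr)^N ,
\]
with an exponentially small relative error. The constant $c_f$ is given by an explicit integral and does not depend on the states. For the von Neumann-Umegaki metric it is $1/(2\ln2)$. For the same metrics and for arbitrary states, $\cos(d_f/2)$ and $\Tr\sqrt\rho\sqrt\sigma$ agree up to factors independent of the dimension. Consequently, the regularized geodesic distances of all monotone metrics give exactly two potential functions, the $q$-$z$-R\'enyi relative entropies with $(q,z)=(\frac12,\frac12)$ and $(q,z)=(\frac12,1)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Information geometry describes the separation between probability distributions both by divergence functions and by metric tensors. In the classical case one can pass from either description to the other. By \v Cencov's theorem \cite{cencov}, the Fisher-Rao metric is the only monotone metric up to a constant factor. Its geodesic distance $d$ satisfies $\cos(d/2)=\sum_i\sqrt{p_ip_i'}$. Therefore $-2\log\cos(d/2)$ is the R\'enyi divergence of order $1/2$, and the distance between large independent samples is known exactly.

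In the quantum case there is a monotone metric for every symmetric operator monotone function $f$ \cite{petz}. Ciaglia, Di Cosmo, Laudato, Marmo, Mele, Ventriglia and Vitale \cite{source} extracted a two-parameter family of metrics from the $q$-$z$-R\'enyi relative entropies of \cite{AD}, regarded as potential functions. Here we go in the opposite direction. We start from an arbitrary monotone metric and ask for its geodesic distance $d_f$ between many copies of two states, and thus for the relative entropy that the metric itself determines.

The difficulty is that the geodesics are not known. Formulae valid in every dimension are available for the Bures metric \cite{uhlmann} and for the Wigner-Yanase metric \cite{GI}. For general $f$, the monotonicity of $d_f$ is discussed in \cite{LR}, the commuting geodesics in \cite{review}, and the metrics of constant curvature in \cite{curv}. The closest earlier result known to us is due to Jen\v cov\'a \cite{jencova}:
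\begin{equation}\label{jen}
\Tr\rho\#\sigma\;\le\;\cos\frac{d_f(\rho,\sigma)}2\;\le\;\Tr|\sqrt\rho\sqrt\sigma| ,
\end{equation}
where $\#$ is the matrix geometric mean. For the Wigner-Yanase-Dyson metrics she also has the upper bound $\Tr\sqrt\rho\sqrt\sigma$. On tensor powers of non-commuting states, these lower and upper bounds are exponentially far apart.

We close this gap, including the prefactor. Let $f(1)=1$, and suppose that the metric is not the Bures metric. Theorem \ref{thm:bounds} states that $\cos(d_f/2)$ and $\Tr\sqrt\rho\sqrt\sigma$ agree up to factors independent of the states and of the dimension. Theorem \ref{thm:main}, which is our main result, states that for non-commuting $\rho$ and $\sigma$
\[
\lim_{N\to\infty}\frac{\cos\frac12d_f(\rho^{\otimes N},\sigma^{\otimes N})}{(\Tr\sqrt\rho\sqrt\sigma)^N}
=\left(\int_0^\infty\frac{1+t-2f(t)}{(1-t)^2\sqrt t}\,\mathrm dt\right)^{-1}.
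\]
At the level of exponents, \v Cencov's uniqueness is thus restored, with the Bures metric as the only exception. Metrics arbitrarily close to the Bures metric already have the Wigner-Yanase exponent.

Several known ideas enter the proofs. Convexity of the action and Hamilton-Jacobi subsolutions are used as in optimal transport \cite{BB,CM,wirth}. The decomposition \eqref{split} below comes from the theory of metric adjusted skew information \cite{hansen,GHI}. From quantum hypothesis testing we borrow the distributions of Nussbaum and Szko\l a \cite{NS} and the reduction of tensor powers to blocks of polynomial size \cite{hayashi}. In that setting the Wigner-Yanase metric arises from the Chernoff bound \cite{chernoff}. The two new steps are a transformation which compares the geodesic problems of different metrics, and an estimate of the angular momentum of a geodesic which does not require solving its equation.

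The paper is organized in the following way. Section \ref{sec:metrics} attaches a two-point function to each monotone metric. Section \ref{sec:qz} recalls the relevant $q$-$z$-relative entropies and states the results. In Section \ref{sec:unf} the unfolding of \cite{source} is used to prove that geodesics exist, and their equations are put in a convenient form. Section \ref{sec:qubit} treats a solvable qubit example, and Section \ref{sec:n} proves the theorems for an $n$-level system. Sections \ref{sec:ex} and \ref{sec:concl} contain special cases and some comments. The longest estimate is carried out in Appendix \ref{app}.

\section{Two-point functions from quantum metrics}\label{sec:metrics}

Let $\Pn$ be the cone of positive definite $n\times n$ matrices, and let $\mathcal S_n\subset\Pn$ be the manifold of invertible states. We write $\langle V,W\rangle=\Tr V^*W$, with norm $\|\cdot\|_2$, and $\|\cdot\|$ for the operator norm. Left and right multiplication by $A$ are denoted by $L_A$ and $R_A$.

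\subsection{Monotone metrics}

Throughout, $f>0$ is operator monotone on $(0,\infty)$, with $f(1)=1$ and $f(t)=tf(1/t)$. We set
\[
m(a,b)=b\,f(a/b),\qquad J_A=m(L_A,R_A),\qquad g_A(V,V)=\langle V,J_A^{-1}V\rangle .
\]
By Petz's theorem \cite{petz}, these are the monotone metrics which reduce to the Fisher-Rao metric on commuting states. The smallest is the Bures metric, $f=(1+t)/2$. The largest is the right logarithmic derivative (RLD) metric, $f=2t/(1+t)$. The Wigner-Yanase (WY) metric has $f=(1+\sqrt t)^2/4$.

We need two facts from the theory of operator means \cite{KA}.
\begin{itemize}
\item[(M1)] If $h>0$ is operator monotone and $V$ is a fixed matrix, the analytic function $\phi(A)=\langle V,R_A\,h(L_AR_A^{-1})V\rangle$ on $\Pn$ is concave, increasing and homogeneous of degree one. Hence $\nabla\phi(A)\ge0$, and $\phi(A')\le\Tr A'\nabla\phi(A)$ with equality for $A'=A$.
\item[(M2)] One has $m(a,b)=\int ab\,(\lambda a+(1-\lambda)b)^{-1}\mathrm d\mu(\lambda)$ for a probability measure $\mu$ on $[0,1]$ invariant under $\lambda\mapsto1-\lambda$.
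\end{itemize}
It follows from (M2) that
\begin{equation}\label{split}
m(a,b)=\frac{a+b}2-(a-b)^2k(a,b),\qquad
k(a,b)=\int\frac{\lambda(1-\lambda)}{\lambda a+(1-\lambda)b}\,\mathrm d\mu(\lambda).
\end{equation}
The number
\[
\kappa=4k(1,1)=-2f''(1)\in[0,1]
\]
vanishes only for the Bures metric. It equals $1/4$ for the WY metric and $1$ for the RLD metric. Averaging over $\lambda\mapsto1-\lambda$, and comparing $m$ with the harmonic mean, we find
\begin{equation}\label{kbounds}
\frac{\kappa}{2(a+b)}\le k(a,b)\le\frac1{2(a+b)} .
\end{equation}
We write $K_A=k(L_A,R_A)$. If $\kappa>0$, then $1/k(t,1)$ is operator monotone, so (M1) applies to $A\mapsto\langle V,K_A^{-1}V\rangle$. In this case we define $c_f$ by
\begin{equation}\label{cf}
\frac1{c_f}=\int_0^\infty\frac{1+t-2f(t)}{(1-t)^2\sqrt t}\,\mathrm dt=4\int_{\mathbb R}k(e^{-\tau},e^{\tau})\,\mathrm d\tau .
\end{equation}
By \eqref{kbounds} we have $1/\pi\le c_f\le1/(\pi\kappa)$.

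\subsection{The geodesic affinity}

Let $d_f$ be the geodesic distance of $g$ on $\mathcal S_n$. By \eqref{jen} it is smaller than $\pi$. On $\Pn$ we use the metric $G=g/4$, whose distance is denoted by $\dist$.

\begin{definition}
The \emph{geodesic affinity} $F=F_f$ is defined by
\[
\dist(A,B)^2=\Tr A+\Tr B-2F(A,B).
\]
\end{definition}

Writing $A=r^2\rho$ with $\rho\in\mathcal S_n$, we get the cone metric $G=\mathrm dr^2+r^2g/4$. Therefore
\begin{equation}\label{cone}
F(a\rho,b\sigma)=\sqrt{ab}\,\cos\tfrac12d_f(\rho,\sigma)\qquad(a,b>0).
\end{equation}
A larger metric has a smaller affinity, so $F_{\rm RLD}\le F_f$.

The straight path from $A$ to $A+\delta\mathbf 1$ has length at most $\sqrt{n\delta}$. Thus $\dist(A+\delta\mathbf 1,B+\delta\mathbf 1)$ converges uniformly as $\delta\downarrow0$, and $F$ extends continuously to positive semidefinite matrices. We use this extension, and the corresponding extension of $d_f$, for states that are not invertible.

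\section{$q$-$z$-Relative entropies and the main results}\label{sec:qz}

Only the line $q=1/2$ of the $q$-$z$ family will be needed in the proofs. On this line,
\[
D_{\frac12,z}=-2\log Q_z,\qquad Q_z(A,B)=\Tr\bigl(A^{\frac1{2z}}B^{\frac1{2z}}\bigr)^z .
\]
Each $Q_z$ is multiplicative on tensor products, additive on direct sums, and homogeneous of degree $1/2$ in each argument. We abbreviate $Q=Q_1=\Tr\sqrt A\sqrt B$. The two known distances are given by $F_{\rm Bures}=Q_{1/2}$ \cite{uhlmann} and $F_{\rm WY}=Q$ \cite{GI}. The value $z=2$ will control the errors, through the identity
\begin{equation}\label{Q2}
Q(A,B)-Q_2(A,B)=\tfrac12\bigl\|[A^{1/4},B^{1/4}]\bigr\|_2^2 .
\end{equation}

\begin{theorem}\label{thm:bounds}
For every monotone metric other than the Bures metric, and for all states $\rho,\sigma$ in any finite dimension,
\[
\frac1{18}\,\Tr\sqrt\rho\sqrt\sigma\;\le\;\cos\frac{d_f(\rho,\sigma)}2\;\le\;\Bigl(10+\frac2\kappa\Bigr)\Tr\sqrt\rho\sqrt\sigma .
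\]
\end{theorem}

\begin{theorem}\label{thm:main}
Consider a monotone metric other than the Bures metric, and two non-commuting states $\rho,\sigma$ of an $n$-level system. There is $\eta>0$ such that, as $N\to\infty$,
\[
\cos\frac{d_f(\rho^{\otimes N},\sigma^{\otimes N})}2=c_f\,\bigl(\Tr\sqrt\rho\sqrt\sigma\bigr)^N\bigl(1+O(e^{-\eta N})\bigr),
\]
where $c_f$ is given by \eqref{cf}. The error term may depend on $f$, $\rho$ and $\sigma$.
\end{theorem}

The cases excluded from Theorem \ref{thm:main} are elementary. For commuting states the left-hand side equals $Q(\rho,\sigma)^N$ by \eqref{jen}. For the Bures metric it equals $Q_{1/2}(\rho,\sigma)^N$.

\begin{corollary}\label{cor}
For every monotone metric and all invertible states $\rho,\sigma$,
\[
\lim_{N\to\infty}-\frac2N\log\cos\frac{d_f(\rho^{\otimes N},\sigma^{\otimes N})}2=
\begin{cases}D_{\frac12,\frac12}(\rho|\sigma)&\text{for the Bures metric,}\\[2pt]
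D_{\frac12,1}(\rho|\sigma)&\text{otherwise.}\end{cases}
\]
Moreover, a single function $h$ satisfying $d_f(\rho^{\otimes2},\sigma^{\otimes2})=h(d_f(\rho,\sigma))$ for invertible states in all dimensions exists only for the Bures and WY metrics.
\end{corollary}

\begin{proof}
The limit follows from Theorem \ref{thm:bounds} and from $F_{\rm Bures}=Q_{1/2}$. Suppose that $h$ exists. Commuting pairs realize every distance in $[0,\pi)$, and they force $\cos\frac12h(d)=\cos^2\frac12d$. Hence $F(\rho^{\otimes N},\sigma^{\otimes N})=F(\rho,\sigma)^N$ whenever $N$ is a power of $2$. The limit then gives $F=Q_{1/2}$ or $F=Q$.
\end{proof}

\section{Unfolding and the geodesic equations}\label{sec:unf}

The manifold $(\Pn,G)$ is not complete, so the existence of geodesics requires an argument.

\begin{proposition}\label{prop:exist}
Any $A,B\in\Pn$ are joined by exactly one geodesic $(A_t)_{0\le t\le1}$ in $\Pn$. It is minimizing and depends analytically on $(A,B)$. In particular $F$ is analytic on $\Pn\times\Pn$. Moreover, $F$ is additive on direct sums.
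\end{proposition}

\begin{proof}
By (M1), the function
\begin{equation}\label{legendre}
G_A(V,V)=\max_{P=P^*}\bigl\{\Tr PV-\langle P,J_AP\rangle\bigr\}
\end{equation}
is jointly convex in $(A,V)$. The energy is therefore convex on the set of paths with given endpoints, and every geodesic segment is minimizing. A segment can always be prolonged slightly, and it remains minimizing. Hence it has no conjugate points, and it is the only geodesic between its endpoints. It follows that $(A,V)\mapsto(A,\exp_AV)$ is an analytic diffeomorphism of its domain onto an open subset of $\Pn\times\Pn$. We show that this subset is closed.

As in \cite{source}, unfold $A=U\,\mathrm{diag}(x_1^2,\dots,x_n^2)\,U^*$ with $x_i>0$. Then
\[
G=\sum_i\mathrm dx_i^2+\sum_{i\ne j}\frac{(x_i^2-x_j^2)^2}{4m(x_i^2,x_j^2)}\,\bigl|(U^*\mathrm dU)_{ij}\bigr|^2 .
\]
For $x_i<x_j$ the coefficient in the second sum decreases with $x_i$, because $m$ is increasing. The Euler-Lagrange equation thus gives $\ddot x_{\min}\le0$ wherever the spectrum is simple. If the spectrum is simple at $t=0$, it is simple at all but finitely many times. At those times $x_{\min}$ is a minimum of analytic functions, by Rellich's theorem, so its derivative can only jump down. Hence $x_{\min}$ is concave. By approximation of the initial data, this holds along every geodesic.

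Now take geodesics whose endpoints converge in $\Pn$. Their lengths are bounded, their smallest eigenvalues are bounded below, and $\sqrt{\Tr A}$ is $1$-Lipschitz. They stay in a compact subset of $\Pn$, and a subsequence converges to a geodesic. The image is therefore closed, and by connectedness it is all of $\Pn\times\Pn$.

Finally, block diagonal matrices form a Riemannian product. It is totally geodesic, being the fixed set of a group of isometries. Since geodesics minimize, $\dist^2$ and $F$ are additive on direct sums.
\end{proof}

Let $P_t=\frac12J_{A_t}^{-1}\dot A_t$ be the momentum of the geodesic, that is, the maximizer in \eqref{legendre}. We introduce new variables
\[
e^\tau=\frac t{1-t},\qquad \omega=\frac{A_t}{t(1-t)},\qquad T=t+t(1-t)P_t ,
\]
and denote $\mathrm d/\mathrm d\tau$ by a prime. Using \eqref{split}, we also set
\begin{equation}\label{Gamma}
\Gamma(\omega,T)=\Tr\omega T-\langle T,J_\omega T\rangle=\Tr\omega T(1-T)+\bigl\langle[\omega,T],K_\omega[\omega,T]\bigr\rangle .
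\end{equation}
This function is concave in $T$, homogeneous of degree one in $\omega$, and invariant under $T\mapsto1-T$. From now on we assume $\kappa>0$. Then
\begin{equation}\label{Gmax}
\Gamma(\omega,T)=\max_{\Theta=-\Theta^*}\Bigl\{\Tr\omega\bigl(T(1-T)+2[\Theta,T]\bigr)-\langle\Theta,K_\omega^{-1}\Theta\rangle\Bigr\},
\end{equation}
and the maximum is attained at $\Theta=K_\omega[\omega,T]$.

\begin{proposition}\label{prop:eq}
Put $X=1+P_0$ and $Y=1-P_1$. Along the geodesic from $A$ to $B$ the following statements hold.
\begin{enumerate}
\item $\omega'=-\nabla_T\Gamma=2J_\omega T-\omega$ and $T'=\nabla_\omega\Gamma$.
\item As $\tau\to-\infty$, $e^\tau\omega\to A$ and $e^{-\tau}T\to X$. As $\tau\to+\infty$, $e^{-\tau}\omega\to B$ and $e^\tau(1-T)\to Y$.
\item $2\,\mathrm dF=\Tr(X\,\mathrm dA+Y\,\mathrm dB)$ and $\Gamma(\omega,T)=\Tr AX=\Tr BY=F$. The \emph{angular momentum} $\Lambda=[\omega,T]$ is constant and equals $[Y,B]$.
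\item Let $\Theta=K_\omega\Lambda$, and let $C\ge0$ be the gradient of $\langle\Theta,K_\omega^{-1}\Theta\rangle$ with respect to $\omega$ at fixed $\Theta$. Then
\begin{equation}\label{Teq}
T'=T(1-T)+2[\Theta,T]-C .
\end{equation}
\item $0\le T\le1$, $\;T\le e^\tau X$, and $1-T\le e^{-\tau}Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{legendre}, the geodesic equations are $\dot A=2J_AP$ and $\dot P=-\nabla_A\langle P,J_AP\rangle$. Since $J_\omega1=\omega$, they become
\begin{align*}
\omega'&=2J_\omega(T-t)-(1-2t)\omega=2J_\omega T-\omega,\\
T'&=t(1-t)+(1-2t)(T-t)-\nabla_\omega\langle T-t,J_\omega(T-t)\rangle=T-\nabla_\omega\langle T,J_\omega T\rangle .
\end{align*}
This proves 1, and 2 is immediate from the definitions.

The first variation formula reads $\mathrm d(\dist^2)=\Tr(P_1\mathrm dB-P_0\,\mathrm dA)$, which gives $\mathrm dF$. By 1, $\Gamma$ is conserved. Its limits at the two ends are $\Tr AX$ and $\Tr BY$, and their sum is $2F$ by Euler's relation. Unitary invariance of $\Gamma$ gives $\Lambda'=[T,\nabla_T\Gamma]+[\omega,\nabla_\omega\Gamma]=0$, and the limit of $\Lambda$ at $+\infty$ is $[Y,B]$. This proves 3. Statement 4 follows by differentiating \eqref{Gmax} at its maximizer.

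By \eqref{Teq}, each analytic eigenvalue branch of $T$ satisfies $\lambda'\le\lambda(1-\lambda)$. It runs from $0$ to $1$. If it were negative at some time it would remain so afterwards, and if it exceeded $1$ it would have done so at all earlier times. Hence $0\le T\le1$. Finally, (M1) gives
\[
T-T'=\nabla_\omega\langle T,J_\omega T\rangle\ge0,\qquad 1-T-T'=\nabla_\omega\langle1-T,J_\omega(1-T)\rangle\ge0 .
\]
So $e^{-\tau}T$ decreases and $e^\tau(1-T)$ increases, which completes 5.
\end{proof}

Thus $T(\tau)$ is a two-outcome measurement. Equation \eqref{Teq} allows its eigenspaces to rotate, at a cost $C$ quadratic in the angular velocity. For the Bures metric $k=0$, and no such rotation is available. This difference is the origin of the two cases in Corollary \ref{cor}.

Upper bounds on $F$ will come from subsolutions.

\begin{proposition}\label{prop:dual}
Let $\widetilde T(\tau)$ be a smooth Hermitian path such that $\Tr\omega\widetilde T'\le\Gamma(\omega,\widetilde T)$ for all $\tau$ and all $\omega\in\Pn$. Suppose that $e^{-\tau}\widetilde T\to\widetilde X$ at $-\infty$ and $e^\tau(1-\widetilde T)\to\widetilde Y$ at $+\infty$. Then $2F(A,B)\le\Tr A\widetilde X+\Tr B\widetilde Y$ for all $A,B\in\Pn$.
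\end{proposition}

\begin{proof}
Let $(\omega,T)$ describe the geodesic from $A$ to $B$. Homogeneity gives $\Tr\omega T'=\Gamma(\omega,T)$. By concavity in $T$,
\[
\bigl(\Tr\omega(\widetilde T-T)\bigr)'\le-\Tr\bigl(\nabla_T\Gamma\,(\widetilde T-T)\bigr)+\Gamma(\omega,\widetilde T)-\Gamma(\omega,T)\le0 .
\]
Comparing the two ends, we get $\Tr B(Y-\widetilde Y)\le\Tr A(\widetilde X-X)$.
\end{proof}

\section{The qubit case}\label{sec:qubit}

Before the general proof, it is useful to see Theorem \ref{thm:main} in a case that can be solved by hand. Take the RLD metric on a plane through the centre of the Bloch ball, with radius $\sin\vartheta$ and polar angle $\varphi$. There
\[
g=\mathrm d\vartheta^2+\tan^2\vartheta\,\mathrm d\varphi^2 .
\]
Along a unit speed geodesic $j=\dot\varphi\tan^2\vartheta$ is constant, and
\[
\dot\vartheta^2+\frac{j^2}{\sin^2\vartheta}=1+j^2,\qquad \dot\varphi+j=\frac j{\sin^2\vartheta}.
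\]
Take $j>0$. In the coordinates $(\vartheta,\varphi+jt)$ this is half of a great circle on the round hemisphere, travelled with speed $\sqrt{1+j^2}$. It has length $d=\pi/\sqrt{1+j^2}$, and it joins two pure states whose Bloch vectors make the angle $\pi-jd$. It is minimizing by Proposition \ref{prop:exist} and \eqref{cone}. Since $(jd)^2=\pi^2-d^2$, we obtain
\[
d_{\rm RLD}(\psi,\phi)=\sqrt{\pi^2-4\arcsin^2|\langle\psi|\phi\rangle|}\,.
\]
Two tensor powers of pure states again span a qubit. For $0<|\langle\psi|\phi\rangle|<1$ it follows that
\[
\cos\tfrac12d_{\rm RLD}(\psi^{\otimes N},\phi^{\otimes N})\sim\frac1\pi\,|\langle\psi|\phi\rangle|^{2N},
\]
in agreement with $c_{\rm RLD}=1/\pi$. The two bounds in \eqref{jen} are here $0$ and $|\langle\psi|\phi\rangle|^N$.

\section{The $n$-level case}\label{sec:n}

\subsection{Comparison of the monotone metrics}

We first turn a geodesic of the RLD metric into a subsolution for any metric with $\kappa>0$.

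\begin{proposition}\label{prop:compare}
If $\kappa>0$, then $F_{\rm RLD}\le F_f\le(10+2/\kappa)\,F_{\rm RLD}$.
\end{proposition}

\begin{proof}
Only the upper bound needs proof, and by continuity we may take $A,B\in\Pn$. Let $T,\Theta,X,Y$ belong to the RLD geodesic from $A$ to $B$. For this metric $1/k=2(a+b)$, so \eqref{Teq} holds with $C=4\Theta^*\Theta$.

Put $\nu=10+2/\kappa$, and choose $r>1$ with $r+r^{-1}=2\nu$. Then $r>23$. Define
\[
Z_+=(1-T+rT)^{-1},\quad Z_-=(r(1-T)+T)^{-1},\quad T_+=rTZ_+,\quad T_-=TZ_- .
\]
These matrices commute, $0\le T_-\le T_+\le1$, and $T_\pm'=rZ_\pm T'Z_\pm$. Therefore
\begin{equation}\label{Tpm}
T_\pm'=T_\pm(1-T_\pm)+2[\Theta,T_\pm]-4r\,(\Theta Z_\pm)^*(\Theta Z_\pm).
\end{equation}
Now set
\[
\widetilde T=\frac{T_++T_-}2,\quad \Delta=\frac{T_+-T_-}2,\quad
\Sigma=2\widetilde T-1=\frac r{r-1}(Z_--Z_+),\quad W=\Theta\Sigma .
\]
We average the two equations \eqref{Tpm}. Using $(V_1-V_2)^*(V_1-V_2)\le2V_1^*V_1+2V_2^*V_2$ and $(r-1)^2/r=2\nu-2$, we get
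\begin{equation}\label{avg}
\widetilde T'\le\widetilde T(1-\widetilde T)-\Delta^2+W+W^*-(2\nu-2)W^*W .
\end{equation}

The new angular velocity is the anti-Hermitian matrix $\widetilde\Theta=-\Sigma\Theta\Sigma$. Since $\Sigma^2\le1$, it satisfies
\begin{equation}\label{newTheta}
2[\widetilde\Theta,\widetilde T]=\Sigma^2W+W^*\Sigma^2,\qquad \widetilde\Theta^*\widetilde\Theta\le W^*W .
\end{equation}
It remains to absorb $(1-\Sigma^2)W$ and its adjoint. Let $H=T_-(1-T_+)$. Then $T_+(1-T_-)=r^2H$, and consequently
\[
2\Delta=(r^2-1)H,\qquad 0\le1-\Sigma^2=2(r^2+1)H-4\Delta^2\le4\,\frac{r^2+1}{r^2-1}\,\Delta .
\]
These matrices commute and $r>23$, so $(1-\Sigma^2)^2\le18\Delta^2$. Hence
\begin{equation}\label{absorb}
(1-\Sigma^2)W+W^*(1-\Sigma^2)\le\tfrac1{18}(1-\Sigma^2)^2+18W^*W\le\Delta^2+18W^*W .
\end{equation}
Since $2\nu-20=4/\kappa$, equations \eqref{avg}, \eqref{newTheta} and \eqref{absorb} give
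\[
\widetilde T'\le\widetilde T(1-\widetilde T)+2[\widetilde\Theta,\widetilde T]-\frac4\kappa\,\widetilde\Theta^*\widetilde\Theta .
\]

For the metric defined by $f$, \eqref{kbounds} gives $\langle\widetilde\Theta,K_\omega^{-1}\widetilde\Theta\rangle\le\frac4\kappa\Tr\omega\widetilde\Theta^*\widetilde\Theta$. By \eqref{Gmax}, $\widetilde T$ therefore satisfies the hypothesis of Proposition \ref{prop:dual} for this metric, with $\widetilde X=\nu X$ and $\widetilde Y=\nu Y$. We conclude that $2F_f\le\nu(\Tr AX+\Tr BY)=2\nu F_{\rm RLD}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
For the WY metric, Proposition \ref{prop:compare} reads $Q/18\le F_{\rm RLD}\le Q$. It suffices to combine this with Proposition \ref{prop:compare} for $f$.
\end{proof}

Since $c_f\le1/(\pi\kappa)$, we have in particular
\begin{equation}\label{apriori}
F\le\frac{12}\kappa\,Q,\qquad |F-c_fQ|\le\frac{12}\kappa\,Q .
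\end{equation}

\subsection{Nearly orthogonal pairs}

Fix $M\ge1$. We write $\Ot(\delta)$ for a number, vector or matrix whose norm is at most $b_fM^b\delta$, where $b$ is an absolute constant and $b_f$ depends only on $f$. All matrices will have size at most $M$, so the choice of matrix norm does not matter.

For the WY metric one has $\Lambda=2[\sqrt A,\sqrt B]$. The next proposition says that, between nearly orthogonal eigenspaces, a change of metric multiplies this angular momentum by $c_f$. Its proof is in Appendix \ref{app}.

\begin{proposition}\label{prop:ang}
There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $\kappa>0$, $n\le M$ and $0<\eps\le1$, and let $A,B\in\Pn$ satisfy $Q(A,B)\le\eps^2$. Let $x,y\in[1/M,M]$, and let $u,v$ be vectors of norm at most one such that
\[
\|(\sqrt A-x)u\|,\quad\|\sqrt B\,u\|,\quad\|(\sqrt B-y)v\|,\quad\|\sqrt A\,v\|\;\le\;\eps .
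\]
Then $u^*\bigl(\Lambda-2c_f[\sqrt A,\sqrt B]\bigr)v=\Ot(\eps^{1+\gamma})$.
\end{proposition}

The angular momentum gives the derivative of $F$ when $B$ is rotated. We can therefore compute $F$ by rotating $B$ until most of its overlap with $A$ has disappeared. Let $E_A$ and $E_B$ be the spectral projections of $\sqrt A$ and $\sqrt B$ for the interval $[1/M,M]$, and put
\[
\zeta=A^{1/4}B^{1/4},\qquad Q^\flat(A,B)=\|E_A\zeta E_B\|_2^2\;\le\;\|\zeta\|_2^2=Q(A,B).
\]

\begin{proposition}\label{prop:block}
Let $\kappa>0$. If $A,B$ are positive semidefinite of size at most $M$, and $Q=\eps^2<1$, then
\[
|F-c_fQ|\le\frac{12}\kappa\,(Q-Q^\flat)+\Ot(\eps^{2+\gamma}).
\]
\end{proposition}

\begin{proof}
Adding small multiples of the kernel projections does not change $E_A$ and $E_B$, so by continuity we may assume $A,B>0$. We may also assume that $\eps$ is smaller than any fixed quantity of the form $(b_fM^b)^{-1}$, since otherwise \eqref{apriori} proves the claim.

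Let $E_A^+$ and $E_B^+$ be the spectral projections of $\sqrt A$ and $\sqrt B$ for $(M,\infty)$. Let $\Pi$ be the projection onto the intersection of their kernels. From $\|\zeta\|\le\eps$ we get
\[
\|(E_A+E_A^+)(E_B+E_B^+)\|\le M\eps\le\tfrac12,\qquad A^{1/4}E_B=\Ot(\eps),\qquad B^{1/4}E_A=\Ot(\eps).
\]
The nonzero eigenvalues of $E_A^++E_B^+$ are then at least $1/2$, so $1-\Pi\le2(E_A^++E_B^+)$. It follows that $(1-\Pi)E_A$ and $(1-\Pi)E_B$ are $\Ot(\eps)$. For $\alpha\in\{\frac14,\frac12\}$ we have $A^\alpha\Pi=A^\alpha(1-E_A^+)\Pi$ and $\|A^\alpha(1-E_A^+)\|\le M$. Therefore
\begin{equation}\label{Pi}
\|A^\alpha\Pi\|\le M,\qquad A^\alpha\Pi E_A=A^\alpha E_A+\Ot(\eps),\qquad A^\alpha\Pi E_B=\Ot(\eps),
\end{equation}
and the same holds with $A$ and $B$ exchanged.

Define an anti-Hermitian matrix and the corresponding rotation of $B$ by
\[
\Xi=\Pi(E_BE_A-E_AE_B)\Pi=\Ot(\eps),\qquad B_s=e^{s\Xi}Be^{-s\Xi}\quad(0\le s\le1).
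\]
Since $e^{s\Xi}=1+s\Xi+\Pi\,\Ot(\eps^2)\,\Pi$, equation \eqref{Pi} gives
\[
A^{1/4}e^{s\Xi}B^{1/4}=\zeta-sE_A\zeta E_B+\Ot(\eps^2).
\]
Taking squared Hilbert-Schmidt norms, we obtain
\begin{equation}\label{Qs}
Q(A,B_s)=\Ot(\eps^2),\qquad Q(A,B_1)=Q-Q^\flat+\Ot(\eps^3).
\end{equation}

Choose orthonormal eigenbases $e_i$ and $h_j$ of $\sqrt A$ and $\sqrt B$ in the ranges of $E_A$ and $E_B$, with eigenvalues $x_i$ and $y_j$. Put $u_i=\Pi e_i$ and $v_j=\Pi h_j$. As $\Xi$ commutes with $\Pi$, we have $\sqrt{B_s}\,\Pi=\sqrt B\,\Pi+\Ot(\eps)$. By \eqref{Pi} and \eqref{Qs}, Proposition \ref{prop:ang} thus applies to $A,B_s,u_i,v_j,x_i,y_j$, with $\eps$ replaced by a number $\Ot(\eps)\le1$.

The matrix $\Xi$ is a combination of the matrices $u_iv_j^*$ and $v_ju_i^*$ with coefficients $\Ot(\eps)$. Let $\Lambda_s$ be the angular momentum of the geodesic from $A$ to $B_s$. Both $\Lambda_s$ and $[\sqrt A,\sqrt{B_s}]$ are anti-Hermitian, so Propositions \ref{prop:eq} and \ref{prop:ang} give
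\[
\frac{\mathrm d}{\mathrm ds}(F-c_fQ)(A,B_s)=-\frac12\Tr\Xi\Bigl(\Lambda_s-2c_f\bigl[\sqrt A,\sqrt{B_s}\bigr]\Bigr)=\Ot(\eps^{2+\gamma}).
\]
We integrate over $s$, and bound the value at $s=1$ by \eqref{apriori} and \eqref{Qs}.
\end{proof}

\subsection{Tensor powers}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\rho$ and $\sigma$ do not commute, they are not orthogonal, and \eqref{Q2} gives
\[
\theta=Q_2(\rho,\sigma)/Q(\rho,\sigma)\in(0,1).
\]
Let $e_i$ and $h_j$ be orthonormal eigenbases of $\sqrt\rho$ and $\sqrt\sigma$, with eigenvalues $x_i$ and $y_j$. The numbers
\[
w_{ij}=x_iy_j|e_i^*h_j|^2/Q(\rho,\sigma)
\]
form a probability distribution supported on nonzero eigenvalues. Multiplying $\rho$ and $\sigma$ by positive scalars changes neither $w$, nor $\theta$, nor the ratio $F/Q$ on tensor powers. We choose the scalars so that $\log x_i$ and $\log y_j$ have mean zero under $w$.

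Put $A=\rho^{\otimes N}$, $B=\sigma^{\otimes N}$, $M=e^{\delta N}$ and $\eps=\theta^{N/4}$, where $\delta>0$ will be fixed below. The number $1-Q^\flat/Q$ is the probability, under $w^{\otimes N}$, that one of two sums of $N$ independent, bounded, centred variables exceeds $\delta N$ in modulus. By Hoeffding's inequality it is exponentially small in $N$.

The matrices $A$ and $B$ lie in the $*$-algebra of permutation invariant operators, whose dimension is at most $(N+1)^{n^2}$. Hence $A=\bigoplus_\beta A_\beta$ and $B=\bigoplus_\beta B_\beta$, where repetitions are allowed and, for large $N$, every block has size at most $M$. The functions $F$, $Q$, $Q^\flat$ and $Q_2$ are additive over the blocks. We indicate their values on a block by the index $\beta$.

If $Q_\beta\le\eps^2$, Proposition \ref{prop:block} gives
\[
|F_\beta-c_fQ_\beta|\le\frac{12}\kappa(Q_\beta-Q_\beta^\flat)+\Ot(\eps^\gamma)\,Q_\beta .
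\]
If $Q_\beta>\eps^2$, we use \eqref{apriori} instead, together with
\[
Q_\beta^\flat\le M\Tr A_\beta^{1/4}B_\beta^{1/4}\le M^{3/2}\sqrt{Q_{2,\beta}}\le\frac{M^{3/2}}\eps\sqrt{Q_\beta\,Q_{2,\beta}}\,.
\]
The middle step is the Cauchy-Schwarz inequality for the nonnegative eigenvalues of $A_\beta^{1/4}B_\beta^{1/4}$. Moreover, $\sum_\beta\sqrt{Q_\beta Q_{2,\beta}}\le\sqrt{QQ_2}=\theta^{N/2}Q$. Summing over all blocks, we arrive at
\[
\Bigl|\frac{F(A,B)}{Q(A,B)}-c_f\Bigr|\le\frac{12}\kappa\Bigl(1-\frac{Q^\flat}Q\Bigr)+b_f\,e^{b\delta N}\theta^{\gamma N/4}+\frac{12}\kappa\,e^{3\delta N/2}\theta^{N/4}.
\]
For a sufficiently small fixed $\delta$, all three terms decay exponentially.
\end{proof}

\section{Special limits and explicit examples}\label{sec:ex}

\subsection{The $q$-$z$ metrics}

With our normalization, the metric extracted in \cite{source} from the $q$-$z$-relative entropy corresponds to
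\[
f_{q,z}(t)=\frac{q(1-q)}z\,\frac{(t-1)(t^{1/z}-1)}{(t^{q/z}-1)(t^{(1-q)/z}-1)} .
\]
For $0<q<1$ and $z\ge\max\{q,1-q\}$ the data processing inequality holds \cite{AD}, and hence the metric is monotone \cite{source}. A Taylor expansion gives $\kappa=\frac13\bigl(1-q(1-q)/z^2\bigr)$, which in this range vanishes only at $q=z=\frac12$. At every other point of the range Theorem \ref{thm:main} applies, with
\[
\frac1{c_{q,z}}=\int_{\mathbb R}\Bigl[\coth\tau-\frac{q(1-q)}z\Bigl(\coth\frac{q\tau}z+\coth\frac{(1-q)\tau}z\Bigr)\Bigr]\frac{\mathrm d\tau}{\sinh\tau}.
\]
The parameters of the original potential function thus survive only in the prefactor. For $(q,z)=(\frac12,1)$ the integrand is $1/(4\cosh^2\frac\tau2)$, and we recover $c_{\rm WY}=1$.

\subsection{The special limit $z=1$, $q\to1$}

This is the von Neumann-Umegaki, or Bogoliubov-Kubo-Mori, metric, with $f(t)=(t-1)/\ln t$. The function $\cosh\tau/\sinh^2\tau-\tau^{-2}$ has integral zero over $(0,\infty)$. Using the partial fraction expansion of $1/\sinh\tau$, we then find
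\[
\frac1{c_f}=2\int_0^\infty\Bigl(\frac1{\tau^2}-\frac1{\tau\sinh\tau}\Bigr)\mathrm d\tau=2\sum_{j\ge1}\frac{(-1)^{j-1}}j=2\ln2 .
\]
Hence, for any two non-commuting states,
\[
d_f(\rho^{\otimes N},\sigma^{\otimes N})=\pi-\frac{(\Tr\sqrt\rho\sqrt\sigma)^N}{\ln2}\bigl(1+O(e^{-\eta N})\bigr)
\]
for some $\eta>0$.

\subsection{The Bures limit}

For $0<\kappa\le1$, consider
\[
f(t)=(1-\kappa)\,\frac{1+t}2+\kappa\,\frac{2t}{1+t}.
\]
The lower bound in \eqref{kbounds} is then an equality, so $c_f=1/(\pi\kappa)$. By Theorem \ref{thm:main}, the order $1/\kappa$ of the upper constant in Theorem \ref{thm:bounds} cannot be improved. As $\kappa\to0$ the exponent stays fixed and the prefactor diverges. At $\kappa=0$ the exponent jumps to its Bures value.

\section{Conclusions and outlook}\label{sec:concl}

We have found the leading asymptotics of $\pi-d_f$ on tensor powers of finite-level states, for every monotone metric. Apart from the Bures metric, all of them determine the same additive potential function $D_{\frac12,1}$. On non-commuting states, the dependence on $f$ reduces to the single number $c_f$.

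Two questions remain open. The first concerns the best universal lower constant in Theorem \ref{thm:bounds}, which by our results lies between $1/18$ and $1/\pi$. The second is whether, for $\kappa>0$, one has $F_f/Q\to c_f$ along every sequence of pairs with $Q_2/Q\to0$. Our proof uses the small block size and the spectral concentration of tensor powers. Removing these two ingredients would extend the formula to correlated many-body states.

\appendix
\section{Explicit computations}\label{app}

Here we prove Proposition \ref{prop:ang}. We use the notation of Proposition \ref{prop:eq}, and set $S=\sqrt\omega$ and $\chi=1+\Tr C$. Components are taken in an eigenbasis of $S$, whose eigenvalues are denoted by $s_i$.

By \eqref{apriori} we have $F=\Ot(\eps^2)$. By (M1), \eqref{Gamma} and $0\le T\le1$,
\[
\Tr\omega C=\langle\Theta,K_\omega^{-1}\Theta\rangle=\langle\Lambda,K_\omega\Lambda\rangle\le F .
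\]
Together with \eqref{kbounds} and $[S,T]_{ij}=\Lambda_{ij}/(s_i+s_j)$, this gives
\begin{equation}\label{A1}
\|S\Theta\|_2^2\le\frac F4,\qquad\|[S,T]\|_2^2\le\frac{2F}\kappa,\qquad\|SC^{1/2}\|_2^2\le F .
\end{equation}
Taking $A'=\mathbf 1$ in (M1) gives $\Tr C\ge4\|\Theta\|_2^2/\kappa$. The trace of \eqref{Teq} gives $\Tr C=\Tr T(1-T)-\Tr T'$. Hence, for all $\tau$,
\begin{equation}\label{A2}
\|\Theta\|^2\le\chi,\qquad\|C\|\le\chi,\qquad\int_\tau^{\tau+1}\chi\le3n .
\end{equation}

\paragraph{The square root of the geodesic.}
The equation for $\omega$ reads
\[
S'_{ij}=\frac{2m(s_i^2,s_j^2)}{s_i+s_j}\,T_{ij}-\frac{s_i}2\,\delta_{ij}.
\]
Since $m(s_i^2,s_j^2)$ lies between $s_i^2$ and $s_j^2$, the coefficient of $T_{ij}$ differs from $s_i$ by at most $2|s_i-s_j|$. By \eqref{A1},
\[
S'=ST-\tfrac12S+\Ot(\eps).
\]
Next we multiply \eqref{Teq} by $S$ and write $ST\Theta=TS\Theta+[S,T]\Theta$. By \eqref{A1} and \eqref{A2},
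\[
ST'=ST(1-T)+\Ot(\eps\chi).
\]
These two equations combine to give
\[
(ST)'=\tfrac12ST+\Ot(\eps\chi),\qquad\bigl(S(1-T)\bigr)'=-\tfrac12S(1-T)+\Ot(\eps\chi).
\]
We have $e^{-\tau/2}ST\to\sqrt B$ at $+\infty$ and $e^{\tau/2}S(1-T)\to\sqrt A$ at $-\infty$. We integrate the first equation from $+\infty$ and the second from $-\infty$. By \eqref{A2}, $\int e^{-|\tau-\tau_1|/2}\chi(\tau_1)\,\mathrm d\tau_1=\Ot(1)$. Adding the results, we find that uniformly in $\tau$
\begin{equation}\label{A3}
S=e^{-\tau/2}\sqrt A+e^{\tau/2}\sqrt B+\Ot(\eps).
\end{equation}

\paragraph{The matrix element of $T'$.}
Let $\ell\ge0$, and restrict to $|\tau|\le\ell$. We write $O_*(\delta)$ for $\Ot(e^{b\ell}\delta)$ with an absolute constant $b$. Put $x_\tau=xe^{-\tau/2}$ and $y_\tau=ye^{\tau/2}$. These numbers and their inverses are $O_*(1)$. By \eqref{A3} and the hypotheses,
\begin{equation}\label{A4}
(S-x_\tau)u=O_*(\eps),\qquad(S-y_\tau)v=O_*(\eps).
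\end{equation}
Statements 3 and 5 of Proposition \ref{prop:eq} give
\begin{equation}\label{A5}
\|T\sqrt A\|_2^2\le e^\tau F,\qquad\|(1-T)\sqrt B\|_2^2\le e^{-\tau}F .
\end{equation}
Hence $Tu$ and $(1-T)v$ are $O_*(\eps)$.

For any matrix $Z$ we have $x_\tau Zu=ZSu-Z(S-x_\tau)u$, and similarly for $v$. By \eqref{A1}, \eqref{A2} and \eqref{A4}, the vectors $\Theta u$, $\Theta v$, $C^{1/2}u$ and $C^{1/2}v$ are therefore $O_*(\eps\sqrt\chi)$. Inserting $[\Theta,T]=\Theta-\Theta(1-T)-T\Theta$ in \eqref{Teq}, we obtain
\begin{equation}\label{A6}
u^*T'v=2u^*\Theta v+O_*(\eps^2\chi).
\end{equation}

\paragraph{From $\Theta$ to $\Lambda$.}
Write $k_\tau=k(x_\tau^2,y_\tau^2)$ and $k_{ij}=k(s_i^2,s_j^2)$. Then
\begin{equation}\label{A7}
u^*\Lambda v-k_\tau^{-1}u^*\Theta v=\sum_{i,j}\bigl(k_{ij}^{-1}-k_\tau^{-1}\bigr)\,\overline{u_i}\,\Theta_{ij}\,v_j .
\end{equation}
The function $1/k$ is increasing in both arguments and homogeneous of degree one. With $\xi=|s_i/x_\tau-1|+|s_j/y_\tau-1|$, it follows that
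\[
|k_{ij}^{-1}-k_\tau^{-1}|\le k_\tau^{-1}\xi(2+\xi)\le O_*(1)\,(1+s_i+s_j)\bigl(|s_i-x_\tau|+|s_j-y_\tau|\bigr).
\]
Consider the terms containing $|s_i-x_\tau|$. By \eqref{A4} we have $|s_i-x_\tau||u_i|=O_*(\eps)$. By \eqref{A1} we have $(s_i+s_j)|\Theta_{ij}|=\Ot(\eps)$. Finally,
\[
|\Theta_{ij}||v_j|\le y_\tau^{-1}\bigl(s_j|\Theta_{ij}|+|\Theta_{ij}|\,|s_j-y_\tau|\,|v_j|\bigr)=O_*(\eps\sqrt\chi).
\]
Each such term is thus $O_*(\eps^2\chi)$. The terms containing $|s_j-y_\tau|$ are treated in the same way, and there are at most $M^2$ terms of each kind. So \eqref{A7} becomes
\begin{equation}\label{A8}
u^*\Lambda v=k_\tau^{-1}u^*\Theta v+O_*(\eps^2\chi).
\end{equation}
The left-hand side does not depend on $\tau$. Taking $\ell=1$ and averaging over $\tau\in[0,1]$ shows that $u^*\Lambda v=\Ot(\eps)$.

For general $\ell$, equations \eqref{A6} and \eqref{A8} give $u^*T'v=2k_\tau\,u^*\Lambda v+O_*(\eps^2\chi)$. By \eqref{cf} and \eqref{kbounds},
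\[
\int_{\mathbb R}k_\tau\,\mathrm d\tau=\frac1{4c_f\,xy},\qquad\int_{|\tau|>\ell}k_\tau\,\mathrm d\tau\le M^2e^{-\ell}.
\]
Integrating over $[-\ell,\ell]$ and using \eqref{A2}, we get
\begin{equation}\label{A9}
xy\;u^*\bigl(T(\ell)-T(-\ell)\bigr)v=\frac{u^*\Lambda v}{2c_f}+\Ot(\eps e^{-\ell})+O_*(\eps^2).
\end{equation}

\paragraph{The boundary values.}
Put $\hat u=(\sqrt A-x)u$ and $\hat v=(\sqrt B-y)v$. We use \eqref{A5}, together with $Tu=O_*(\eps)$ and $(1-T)v=O_*(\eps)$, to obtain
\begin{align*}
x\,u^*T(-\ell)v&=u^*\sqrt A\,T(-\ell)v-\hat u^*T(-\ell)v\\
&=-\hat u^*v+\Ot(\eps e^{-\ell/2})+O_*(\eps^2),\\[3pt]
y\,u^*(1-T(\ell))v&=u^*(1-T(\ell))\sqrt B\,v-u^*(1-T(\ell))\hat v\\
&=-u^*\hat v+\Ot(\eps e^{-\ell/2})+O_*(\eps^2).
\end{align*}
Up to errors of the same size, the left-hand side of \eqref{A9} is therefore
\[
xy\,u^*v+x\,u^*\hat v+y\,\hat u^*v=u^*\sqrt A\sqrt B\,v-\hat u^*\hat v .
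\]
Both $\hat u^*\hat v$ and $u^*\sqrt B\sqrt A\,v$ have modulus at most $\eps^2$. We conclude that, for an absolute constant $b>0$,
\[
u^*\bigl(\Lambda-2c_f[\sqrt A,\sqrt B]\bigr)v=\Ot\bigl(\eps e^{-\ell/2}+\eps^2e^{b\ell}\bigr).
\]
Choosing $\gamma=1/(2b+1)$ and $e^{-\ell/2}=\eps^\gamma$ proves Proposition \ref{prop:ang}.\qed

\end{document}
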